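# On the Predictive Variances Expressible by Shallow Mean-Field Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field approximations restrict the uncertainty that a single-hidden layer Bayesian neural network (BNN) can express, but the known bound covers only Gaussian weights and special lines in input space. We determine the restriction on the whole input space, up to an optimal constant. For any fully factorised distribution over the weights of a ReLU network, we prove that the predictive variance is within a factor of $2$ of a mixture of half-space indicators weighted by squared input coordinates. For Gaussian weights the factor is $\pi/(\pi-1)$. Both constants are best possible, and every continuous mixture of this form can be approximated. It follows that the largest achievable ratio of test variance to average training variance is, up to the same constants, the reciprocal of a weighted Tukey depth. For Gaussian weights we also find the exact bound on every line segment and simplex. The theorem of Foong, Burt, Li and Turner is a special case.

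## 1 Introduction

Inference in BNNs is often carried out with a distribution under which all weights are independent. Foong et al. [7] showed that this choice can rule out *in-between uncertainty*, meaning high predictive variance between regions where the variance is low. Write $V(\mathbf x)=\operatorname{Var}[f(\mathbf x)]$ for a single-hidden layer (1HL) ReLU network $f$ with independent Gaussian parameters. Their Theorem 1 states that

$$V(\mathbf r)\le V(\mathbf p)+V(\mathbf q)\tag{1}$$

for $\mathbf r$ on the segment from $\mathbf p$ to $\mathbf q$, in two situations. Either the segment passes through the origin, or it crosses a plane $x_d=0$ at a right angle. In addition, $\mathbf r$ must be nearer than both endpoints to the origin or to that plane.

In two or more dimensions, almost no pair of points meets these conditions. Foong et al. observed similar behaviour on random segments and suspected a more general phenomenon [7, Appendix A]. Their proof also relies on Gaussian formulae, which leaves open whether skewed, heavy-tailed or multimodal factors would remove the problem. We therefore ask: *which variance functions can a 1HL network with independent weights express?*

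Our main findings are:

1. In Section 3 we describe these functions on all of $\mathbb R^D$, within a factor of $2$ for arbitrary independent weights and $\pi/(\pi-1)\approx1.467$ for Gaussian weights. The constants are optimal and do not depend on width or input dimension. The factor $2$ also holds for softplus and ELU networks.
2. In Section 4 we determine, within the same factors, how much in-between uncertainty is possible for any input distribution and any test point. For Gaussian weights we obtain the exact bound on every simplex. In particular, for $\mathbf r$ strictly between $\mathbf p$ and $\mathbf q$, inequality (1) holds for all such networks *if and only if* $|r_d|\le\min(|p_d|,|q_d|)$ for every $d$.

Section 5 applies these results to clusters of data in general position. Full proofs are in the appendices.

## 2 Background

### 2.1 Approximating Families

For $\mathbf x\in\mathbb R^D$ we set $x_0=1$, and for $\theta\in\mathbb R^{D+1}$ we write $\theta\cdot\mathbf x=\sum_{d=0}^D\theta_dx_d$. A 1HL network is

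$$f(\mathbf x)=b+\sum_{i=1}^I w_i\,\psi(\theta_i\cdot\mathbf x),$$

where $\psi(a)=a_+=\max(a,0)$ unless stated otherwise. For vector outputs, our results apply to each coordinate.

Let $\mathcal Q_{\rm MF}$ be the family of networks, of any width $I$, whose scalar parameters are independent and have finite variance. Let $\mathcal Q_{\rm FFG}\subset\mathcal Q_{\rm MF}$ be the subfamily with Gaussian parameters.

We allow parameters to have zero variance. This is only a convenience. Adding independent $\mathcal N(0,\eta^2)$ noise to every parameter changes $\sqrt{V(\mathbf x)}$ by $O(\eta)(1+\|\mathbf x\|)$ as $\eta\to0$, so all our constructions are limits of non-degenerate ones.

### 2.2 Half-Space Mixtures and Depth

A *half-space* is a set $H_\xi=\{\mathbf x:\xi\cdot\mathbf x>0\}$ with $\xi\in\mathbb R^{D+1}$. This includes $\mathbb R^D$ itself. Let $\mathcal H$ be the convex cone of finite-valued functions

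$$G(\mathbf x)=\sum_{d=0}^D x_d^2\int \mathbf 1\{\mathbf x\in H_\xi\}\,m_d(d\xi),\tag{2}$$

where each $m_d$ is a non-negative s-finite Borel measure (a countable sum of finite ones).

Let $\nu$ be a finite measure on $\mathbb R^D$ with finite second moments, such as the empirical distribution of the training inputs. The *weighted depth* of a point $\mathbf r$ is

$$\operatorname{dep}(\mathbf r;\nu)=\min_{\substack{0\le d\le D\\ r_d\ne0}}\ \inf_{\xi:\ \mathbf r\in H_\xi}\ \int_{H_\xi}\frac{x_d^2}{r_d^2}\,\nu(d\mathbf x).$$

The term $d=0$ is Tukey's half-space depth [12].

## 3 Single-Hidden Layer Variance Functions

Our main theorem identifies the variance functions of mean-field networks with $\mathcal H$, up to a constant factor.

**Theorem 1 (Factorised distributions).** *Consider 1HL ReLU networks on $\mathbb R^D$.*

*(i) For every network in $\mathcal Q_{\rm MF}$ there is $G\in\mathcal H$ with $G\le V\le 2G$ on $\mathbb R^D$.*

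*(ii) For every network in $\mathcal Q_{\rm FFG}$ there is $G\in\mathcal H$ with $G\le V\le \frac{\pi}{\pi-1}G$ on $\mathbb R^D$.*

*(iii) Conversely, let $A\subset\mathbb R^D$ be compact and let $G\in\mathcal H$ have a continuous restriction to $A$. For every $\epsilon>0$, some network in $\mathcal Q_{\rm FFG}$ has $\sup_A|V-G|<\epsilon$.*

*(iv) For each $D\ge2$, the constants in (i) and (ii) cannot be reduced.*

Parts (i) and (iii) show how little is gained by leaving the Gaussian family. On any finite set of inputs, Gaussian networks of sufficient width reproduce the variance of any mean-field network up to a factor of $2$ and an arbitrarily small error.

**Remark 1.** Part (i) holds for every convex, non-decreasing activation with a log-concave derivative (Theorem 4 in Appendix A). Examples are softplus, the standard ELU and $a\mapsto a_+^k$ for $k\ge1$.

### 3.1 Intuition for Theorem 1

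As in [7], independence gives

$$V(\mathbf x)=\operatorname{Var}[b]+\sum_i\operatorname{Var}[w_i]\,\mathbb E[\psi(\theta_i\cdot\mathbf x)^2]+\sum_i\mathbb E[w_i]^2\operatorname{Var}[\psi(\theta_i\cdot\mathbf x)].\tag{3}$$

The difficulty lies in the last sum. Suppose a neuron has a little noise on its $d$th weight and none elsewhere. Its variance is then nearly proportional to $x_d^2$ where it is active, and nearly zero where it is not. This produces the functions in (2).

To treat noise of any size and shape, we draw an independent copy $\theta'$ of a neuron's weights $\theta$. An elementary inequality shows that the neuron's variance is between one and two times

$$\mathbb E\big[(\theta\cdot\mathbf x)_+^2\big]-\mathbb E\Big[\big(\tfrac{\theta+\theta'}2\cdot\mathbf x\big)_+^2\Big].$$

This is a difference of expectations of a single function, so it telescopes when we move from the midpoint to $\theta$ one coordinate at a time. By independence, each step is symmetric given the earlier ones, and its first-order term vanishes. The second-order remainder of step $d$ is exactly $x_d^2$ times a mixture of half-space indicators. Because the telescoping is an identity, the constant does not grow with $D$.

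## 4 In-between Uncertainty at Arbitrary Inputs

For a family $\mathcal Q$, let $K_{\mathcal Q}(\mathbf r;\nu)$ be the least $K\ge0$ such that

$$V(\mathbf r)\le K\int V\,d\nu\qquad\text{for every network in }\mathcal Q,$$

with $K_{\mathcal Q}=\infty$ if there is none. It measures how much more uncertain the family can be at $\mathbf r$ than on the data.

**Theorem 2 (Arbitrary data).** *For every $\nu$ and $\mathbf r$, with the convention $1/0=\infty$,*

$$\frac1{\operatorname{dep}(\mathbf r;\nu)}\le K_{\mathcal Q_{\rm FFG}}(\mathbf r;\nu)\le\frac{\pi/(\pi-1)}{\operatorname{dep}(\mathbf r;\nu)},\qquad \frac1{\operatorname{dep}(\mathbf r;\nu)}\le K_{\mathcal Q_{\rm MF}}(\mathbf r;\nu)\le\frac{2}{\operatorname{dep}(\mathbf r;\nu)}.$$

*For each $D\ge2$, none of the four constants can be improved.*

For a finite training set, the depth is positive exactly when, for every $d$ with $r_d\ne0$, the point $\mathbf r$ lies in the convex hull of the training inputs whose $d$th coordinate is non-zero. If no training input has a zero coordinate, the training variances therefore control $V(\mathbf r)$ throughout the convex hull of the data, and nowhere else.

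For Gaussian weights on a simplex, the gap between the upper and lower bounds can be closed. Define

$$\kappa(\mathbf r,\mathbf p)=\max\{r_d^2/p_d^2:\ 0\le d\le D,\ r_d\neq0\}\in[1,\infty].$$

**Theorem 3 (Segments and simplices).** *Let $\mathbf r$ lie in the convex hull of $\mathbf p_1,\dots,\mathbf p_n$, and let $\beta_1,\dots,\beta_n\in\mathbb R$. If $\beta_j\ge\kappa(\mathbf r,\mathbf p_j)$ for all $j$, then*

$$V(\mathbf r)\le\sum_{j=1}^n\beta_jV(\mathbf p_j)\qquad\text{for every network in }\mathcal Q_{\rm FFG}.\tag{4}$$

*If the $\mathbf p_j$ are affinely independent and $\mathbf r$ is in the relative interior of their hull, this condition is also necessary for (4).*

Both situations covered by [7, Theorem 1] have $\kappa(\mathbf r,\mathbf p)=\kappa(\mathbf r,\mathbf q)=1$, so we recover that result with its constant. Inequality (1) also holds on many other segments, for instance with $\mathbf p=(-1,-2)$, $\mathbf q=(2,1)$ and $\mathbf r$ their midpoint.

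On the other hand, (1) does not extend to all segments, even after multiplying its right side by a constant. For $D=1$ and $0<p<r<q$, the optimal bound is

$$V(r)\le (r/p)^2\,V(p)+V(q).$$

**Remark 2.** If the $\kappa(\mathbf r,\mathbf p_j)$ are finite, then $\mathbf r$ has weighted depth at least $1$ with respect to $\sum_j\kappa(\mathbf r,\mathbf p_j)\delta_{\mathbf p_j}$. By Theorem 2, inequality (4) holds on all of $\mathcal Q_{\rm MF}$ with $\beta_j=2\kappa(\mathbf r,\mathbf p_j)$.

### 4.1 Proof Sketch of Theorems 2 and 3

The weighted depth is the best constant for the single functions $x_d^2\mathbf 1\{\mathbf x\in H_\xi\}$. The inequality is linear, so it passes to $\mathcal H$, and Theorem 1 transfers it to networks. For Theorem 3, we show that each neuron's variance at $\mathbf r$ is controlled by its variance at a single vertex. If the mean pre-activation at $\mathbf r$ is positive, we choose a vertex where that mean is at least as large. Otherwise we choose one where the ratio of mean to standard deviation is at least as large. Appendix C gives the details.

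## 5 Case Study: Clusters in General Position

The experiments in [7, Appendix A] use two Gaussian clusters with random centres, a setting to which (1) does not apply. Theorem 2 gives an explicit bound for it.

**Corollary 1.** *Let $\nu=\frac1n\sum_{j=1}^n\mathcal N(\mathbf p_j,\tau^2\mathbf I)$, and let $\mathbf r$ lie in the convex hull of the centres. Assume that $\tau>0$ or that no centre has a zero coordinate. Then every network in $\mathcal Q_{\rm MF}$ satisfies*

$$V(\mathbf r)\le4n\max(1,3\Lambda)\int V\,d\nu,\qquad \Lambda=\max_{j}\max_{1\le d\le D}\frac{r_d^2}{\max(p_{j,d}^2,\tau^2)}.$$

To compare with exact inference, take $\tau=0$ and observe each centre $M$ times with Gaussian noise of variance $\sigma_y^2$. Consider any Gaussian process prior whose covariance matrix at $\mathbf p_1,\dots,\mathbf p_n,\mathbf r$ is non-singular. Its posterior variance at each centre is at most $\sigma_y^2/M$, the mean squared error of the sample mean. Its posterior variance at $\mathbf r$ is at least the positive value obtained from noiseless observations.

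A mean-field network with variance $O(1/M)$ at the centres has $V(\mathbf r)=O(1/M)$ by Corollary 1. It thus underestimates the posterior standard deviation at $\mathbf r$ by a factor of order at least $\sqrt M$, whatever its width, weight marginals or training objective.

## 6 Related Work

The closest result is Theorem 1 of Foong et al. [7], which followed their analysis of networks with a deterministic first layer [6]. We take from [7] the decomposition (3), the convexity of its first two terms, and the monotonicity facts in Lemma 3. Those facts rest on the rectified Gaussian moments of Frey and Hinton [8]. Foong et al. also derive bounds on boxes centred at the origin by iterating (1), prove convexity of the variance for dropout, and bound the variance at the origin when inputs are dropped. We know of no earlier two-sided description of mean-field variance functions, or sharp bound at general inputs.

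Other work concerns different regimes. With two hidden layers, mean-field networks approximate arbitrary continuous mean and variance functions [7], and Farquhar et al. [5] extend this to predictive marginals. Coker et al. [2] prove that, for odd activations, the optimal variational predictive reverts to the prior as width grows. Their result concerns the optimum of the variational objective, while ours holds for every member of the family. Liang et al. [11] use half-space depth to study the generalisation of deterministic shallow ReLU networks.

Several of our tools are classical. Mixtures of half-space indicators appear in Barron's approximation theory [1], and our duality argument for Theorem 1(iii) follows the pattern of Cybenko [3]. Symmetrisation by random signs is standard [10]. Changing one coordinate at a time underlies Lindeberg's method, the Efron–Stein inequality [4] and the zero-bias transformation [9].

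## 7 Conclusions

Up to an optimal constant, the uncertainty available to a shallow mean-field ReLU network is described by half-spaces and squared coordinates. The resulting limit on in-between uncertainty is set by a weighted depth, and it persists for arbitrary weight marginals.

We have not determined the best constants for $D=1$, or whether the factor $2$ in Remark 2 is needed. Our results concern expressiveness, and do not identify which member of the family an inference algorithm selects.

## Broader Impact

These results can help identify inputs at which a small predictive variance is forced by the approximating family. In safety-critical applications, confidence at such inputs should not be taken as evidence that the data determine the prediction.

## A General Statement and Proof of Theorem 1

Call $\psi:\mathbb R\to\mathbb R$ *admissible* if it is convex and non-decreasing and its left derivative satisfies

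$$\psi'(a)\psi'(a')\le\psi'\big(\tfrac{a+a'}2\big)^2\qquad\text{for all }a,a'.$$

The ReLU, softplus and standard ELU are admissible, since their derivatives $\mathbf 1\{a>0\}$, $(1+e^{-a})^{-1}$ and $\min(e^a,1)$ are non-decreasing and log-concave.

**Theorem 4.** *Let $\psi$ be admissible. Suppose that the scalar parameters of the network are independent, that $b$ and the $w_i$ have finite variance, and that $\mathbb E[\psi(\theta_i\cdot\mathbf x)^2]<\infty$ for all $i$ and $\mathbf x$. Then there is $G\in\mathcal H$ with $G\le V\le2G$ on $\mathbb R^D$.*

### A.1 Preliminary Lemmas

The following lemmas are proved in Appendix B. Write $\mathbf e_0,\dots,\mathbf e_D$ for the standard basis of $\mathbb R^{D+1}$.

**Lemma 1.** *Let $\chi:\mathbb R\to[0,\infty)$ be non-decreasing and left-continuous, and let $(Y,\xi)$ be a random element of $[0,\infty)\times\mathbb R^{D+1}$. For $0\le d\le D$, the function $\mathbf x\mapsto \mathbb E[x_d^2\,Y\chi(\xi\cdot\mathbf x)]$ belongs to $\mathcal H$, provided it is finite everywhere.*

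For admissible $\psi$, define

$$\Psi(a)=2\int_0^a\!\!\int_0^u\psi'(v)^2\,dv\,du,\qquad J(a,z)=\frac{\Psi(a+z)+\Psi(a-z)}2-\Psi(a).$$

For the ReLU, $\Psi(a)=a_+^2$.

**Lemma 2.** *For all $a,z\in\mathbb R$,*

$$J(a,z)=z^2\int_{-1}^1(1-|u|)\,\psi'(a+uz)^2\,du,\tag{5}$$

$$J(a,z)\le\tfrac12\big(\psi(a+z)-\psi(a-z)\big)^2\le2J(a,z).\tag{6}$$

The remaining lemmas concern the ReLU. Let $Z\sim\mathcal N(0,1)$ have density $\phi$ and distribution function $\Phi$, and put $\bar\Phi=1-\Phi$. Set

$$h(t)=\mathbb E(t+Z)_+=\phi(t)+t\Phi(t),\qquad T(t)=\mathbb E(t+Z)_+^2=\Phi(t)+th(t),\qquad\alpha=T-h^2.$$

Thus $\operatorname{Var}[(\mu+\sigma Z)_+]=\sigma^2\alpha(\mu/\sigma)$ for $\sigma>0$.

**Lemma 3.** *We have $\alpha'=2h\bar\Phi>0$, $\alpha(-\infty)=0$, $\alpha(\infty)=1$ and $\alpha\le\Phi$. For $\mu\ge0$, the function $\sigma\mapsto\sigma^2\alpha(\mu/\sigma)$ is increasing on $(0,\infty)$.*

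**Lemma 4.** *Let $c=1-1/\pi$ and $s=1-2/\pi$. Let $S>0$ be random with $S^2$ uniform on $[s^2,1]$, and put $\gamma(t)=\mathbb E\,\Phi(t/S)$. Then $c\gamma\le\alpha\le\gamma$ on $\mathbb R$.*

**Lemma 5.** *For every $\xi\in\mathbb R^{D+1}$ and $0\le d\le D$, there are networks in $\mathcal Q_{\rm FFG}$ whose variances $V_L$ satisfy $0\le V_L(\mathbf x)\le x_d^2$ and $V_L(\mathbf x)\to x_d^2\mathbf 1\{\mathbf x\in H_\xi\}$ for every $\mathbf x$ as $L\to\infty$.*

### A.2 Proof of Theorem 4

The summands of $f$ are independent, and $w_i$ is independent of $\theta_i$, which gives (3). Non-negative constants lie in $\mathcal H$. Moreover,

$$\psi(a)^2=\chi_1(a)+\chi_2(-a),\qquad \chi_1(a)=\max(\psi(a),0)^2,\quad\chi_2(a)=\min(\psi(-a),0)^2,$$

where $\chi_1,\chi_2$ are continuous and non-decreasing. By Lemma 1, the first two terms of (3) lie in $\mathcal H$. It therefore suffices to prove the claim for $v(\mathbf x)=\operatorname{Var}[\psi(\theta\cdot\mathbf x)]$, where $\theta$ has independent coordinates.

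**Symmetrisation.** Let $\theta'$ be an independent copy of $\theta$, and put $\bar\theta=(\theta+\theta')/2$ and $z=(\theta-\theta')/2$. Let $\varepsilon_0,\dots,\varepsilon_D$ be independent uniform signs, independent of $(\theta,\theta')$, and set

$$W=\sum_{d=0}^D\varepsilon_dz_dx_d.$$

Exchanging $\theta_d$ and $\theta'_d$ for any set of indices preserves the law of $(\theta,\theta')$. Hence $(\bar\theta\cdot\mathbf x+W,\ \bar\theta\cdot\mathbf x-W)$ has the law of $(\theta\cdot\mathbf x,\ \theta'\cdot\mathbf x)$, and

$$v(\mathbf x)=\tfrac12\,\mathbb E\big(\psi(\bar\theta\cdot\mathbf x+W)-\psi(\bar\theta\cdot\mathbf x-W)\big)^2.$$

Define $g(\mathbf x)=\mathbb E\,J(\bar\theta\cdot\mathbf x,W)$. By (6), $g\le v\le2g$. In particular, $g$ is finite. It remains to show that $g\in\mathcal H$.

**Telescoping.** For $0\le d\le D+1$, put

$$M_d=\bar\theta+\sum_{k<d}\varepsilon_kz_k\mathbf e_k.$$

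Let $\mathbb E_\varepsilon$ denote the finite average over the signs, with $\theta,\theta'$ held fixed. Under this average $W$ is symmetric, and $\varepsilon_d$ is independent of $M_d$. Therefore

$$\begin{aligned}
\mathbb E_\varepsilon J(\bar\theta\cdot\mathbf x,W)&=\mathbb E_\varepsilon\Psi(M_{D+1}\cdot\mathbf x)-\Psi(M_0\cdot\mathbf x)\\
&=\sum_{d=0}^D\mathbb E_\varepsilon\big[\Psi(M_d\cdot\mathbf x+\varepsilon_dz_dx_d)-\Psi(M_d\cdot\mathbf x)\big]\\
&=\sum_{d=0}^D\mathbb E_\varepsilon J(M_d\cdot\mathbf x,\ z_dx_d).
\end{aligned}$$

Let $U$ have density $1-|u|$ on $[-1,1]$, independently of everything else, and put $\xi_d=M_d+Uz_d\mathbf e_d$. All terms in the last sum are non-negative. Taking expectations and applying (5) gives

$$g(\mathbf x)=\sum_{d=0}^D\mathbb E\big[x_d^2\,z_d^2\,\psi'(\xi_d\cdot\mathbf x)^2\big].$$

The law of $(z_d,\xi_d)$ does not depend on $\mathbf x$, and $(\psi')^2$ is non-decreasing and left-continuous. Lemma 1 gives $g\in\mathcal H$. ∎

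### A.3 Proof of Theorem 1

**Part (i)** is a special case of Theorem 4.

**Part (ii).** As above, it suffices to treat $v(\mathbf x)=\operatorname{Var}[(\theta\cdot\mathbf x)_+]$ with independent $\theta_d\sim\mathcal N(\mu_d,\sigma_d^2)$. Write $\sigma(\mathbf x)^2=\sum_d\sigma_d^2x_d^2$. Take $S$ as in Lemma 4, independent of $\theta$, and define

$$\xi=\mu+S(\theta-\mu),\qquad g(\mathbf x)=c\sum_{d=0}^D\sigma_d^2x_d^2\,\Pr(\xi\cdot\mathbf x>0).$$

Then $g\in\mathcal H$. If $\sigma(\mathbf x)=0$, both $g(\mathbf x)$ and $v(\mathbf x)$ vanish. Otherwise, with $t=\mu\cdot\mathbf x/\sigma(\mathbf x)$,

$$g(\mathbf x)=c\,\sigma(\mathbf x)^2\gamma(t),\qquad v(\mathbf x)=\sigma(\mathbf x)^2\alpha(t).$$

Lemma 4 gives $g\le v\le g/c$, and $1/c=\pi/(\pi-1)$.

**Part (iii).** The variance functions of $\mathcal Q_{\rm FFG}$ form a convex cone in $C(A)$, since we may rescale networks and add independent ones. Suppose that $G$ is outside the closure of this cone. By the Hahn–Banach and Riesz representation theorems, there is a finite signed measure $\rho$ on $A$ with $\int G\,d\rho>0$ and $\int V\,d\rho\le0$ for every $V$ in the cone.

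Lemma 5 and dominated convergence give $\int_{H_\xi}x_d^2\,d\rho\le0$ for all $\xi$ and $d$. Since $\int G\,d|\rho|<\infty$, Fubini's theorem applied to (2) yields $\int G\,d\rho\le0$, a contradiction.

**Part (iv)** is proved in Appendix C.2. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma 1

Let $\rho$ be the Lebesgue–Stieltjes measure of $\chi$, so that

$$\chi(a)=\chi(-\infty)+\int\mathbf 1\{a>u\}\,\rho(du).$$

Let $m_d$ be the image of the $\sigma$-finite measure $(Y\,d\!\Pr)\otimes\rho$ under $(\omega,u)\mapsto\xi(\omega)-u\mathbf e_0$, plus an atom of mass $\mathbb E[Y\chi(-\infty)]$ at $\mathbf e_0$. This measure is s-finite. Setting the other measures to zero, Tonelli's theorem gives (2). ∎

### B.2 Proof of Lemma 2

Equation (5) is Taylor's formula with integral remainder, using $\Psi''=2(\psi')^2$ almost everywhere.

For (6), we may assume $z>0$. The function $k(u)=\psi'(a+uz)$ is non-negative and non-decreasing, and

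$$\big(\psi(a+z)-\psi(a-z)\big)^2=z^2\iint_{[-1,1]^2}k(u)k(u')\,du\,du'.$$

Monotonicity and admissibility give

$$k(\min(u,u'))^2\le k(u)k(u')\le k\big(\tfrac{u+u'}2\big)^2.$$

The left side integrates to $2\int_{-1}^1(1-u)k(u)^2du$, which is at least $2\int_{-1}^1(1-|u|)k(u)^2du$. The right side integrates to $4\int_{-1}^1(1-|u|)k(u)^2du$. Comparing with (5) proves (6). ∎

### B.3 Proof of Lemma 3

The monotonicity statements are in [7, Appendix C.2]; we include a proof for completeness. From $h'=\Phi$ and $T'=2h$ we get $\alpha'=2h\bar\Phi>0$. Since $h(t)-t=h(-t)$,

$$\alpha(t)=\Phi(t)-h(t)h(-t).$$

This gives $\alpha\le\Phi$ and both limits. Finally, for $t=\mu/\sigma\ge0$,

$$\partial_\sigma\big[\sigma^2\alpha(\mu/\sigma)\big]=\sigma\big(2\alpha(t)-t\alpha'(t)\big)=2\sigma\big(\Phi(t)-h(t)\phi(t)\big).$$

This is positive because

$$h(t)\phi(t)\le\phi(t)^2+t\phi(t)\le\frac1{2\pi}+\frac1{\sqrt{2\pi e}}<\frac12\le\Phi(t).\qquad∎$$

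### B.4 Proof of Lemma 4

Direct differentiation gives $\frac{d}{du}\big[uT(t/\sqrt u)\big]=\Phi(t/\sqrt u)$. Also $c=(1+s)/2$, so $c/(1-s^2)=\pi/4$. Hence

$$c\gamma(t)=\frac\pi4\big[T(t)-s^2T(t/s)\big].\tag{7}$$

**Upper bound.** For $t\ge0$ we have $\gamma(t)\ge\Phi(t)\ge\alpha(t)$. For $t<0$, the function $u\mapsto\Phi(t/\sqrt u)$ is increasing, so its average over $[s^2,1]$ is at least its average over $[0,1]$. Thus

$$\gamma(t)\ge\int_0^1\Phi(t/\sqrt u)\,du=T(t)\ge\alpha(t).$$

**Lower bound for $t\ge0$.** We have $\mathbb E[1/S]=2/(1+s)=1/c$. Concavity of $\Phi$ on $[0,\infty)$ gives $\gamma(t)\le\Phi(t/c)$. Since $\alpha(0)=c/2$, it suffices to prove $\alpha'(t)\ge\phi(t/c)$.

Jensen's inequality for the Rayleigh and half-normal distributions gives

$$h(t)=\phi(t)\int_0^\infty ue^{-u^2/2}e^{tu}\,du\ge\phi(t)\,e^{t\sqrt{\pi/2}},$$

$$2\bar\Phi(t)=e^{-t^2/2}\int_0^\infty2\phi(u)e^{-tu}\,du\ge e^{-t^2/2}e^{-t\sqrt{2/\pi}}.$$

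Multiplying these and using $2c^2<1$, we obtain $\alpha'(t)\ge\phi(0)e^{-t^2}\ge\phi(t/c)$.

**Lower bound for $t<0$.** Let $F=\alpha-c\gamma$. From (7),

$$\begin{aligned}
F'(t)&=2h(t)\bar\Phi(t)-\tfrac\pi2\big[h(t)-s\,h(t/s)\big],\\
F''(t)&=2\Phi(t)\bar\Phi(t)-2h(t)\phi(t)-\tfrac\pi2\big[\Phi(t)-\Phi(t/s)\big],\\
F'''(t)&=2\phi(t)\Big[1-3\Phi(t)+th(t)-\tfrac\pi4+\tfrac{\pi}{4s}e^{-Bt^2}\Big],
\end{aligned}$$

where $B=(s^{-2}-1)/2>0$. Put $Q(y)=F(-y)$ for $y\ge0$. Then

$$Q(0)=Q'(0)=0,\qquad Q''(0)=\tfrac12-\tfrac1\pi>0,$$

and $Q,Q',Q''$ tend to zero at infinity. In particular, $Q(y)>0$ for small $y>0$.

Suppose that $Q$ has a positive zero. We apply Rolle's theorem, including on unbounded intervals. First, $Q'$ has at least two positive zeros. Since $Q'$ also vanishes at $0$ and at infinity, $Q''$ has at least three. Since $Q''$ vanishes at infinity, $Q'''$ has at least three. We show that $Q'''$ has at most two.

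Write $Q'''(y)=2\phi(y)e^{-By^2}P(y)$, where

$$P(y)=k(y)e^{By^2}-\frac\pi{4s},\qquad k(y)=(3-y^2)\bar\Phi(y)+y\phi(y)-1+\frac\pi4.$$

We have $k'(y)=-2\phi(y)-2y\bar\Phi(y)$. For $y>0$ it follows that $P'(y)=2ye^{By^2}R(y)$, with

$$R(y)=Bk(y)-\bar\Phi(y)-\frac{\phi(y)}y,\qquad \frac{R'(y)}{\phi(y)}=2+\frac1{y^2}-2B\Big(1+\frac{y\bar\Phi(y)}{\phi(y)}\Big).$$

The function

$$\frac{y\bar\Phi(y)}{\phi(y)}=\int_0^\infty e^{-u-u^2/(2y^2)}\,du$$

is increasing, so $R'/\phi$ is strictly decreasing. Hence $R'$ has at most one positive zero, and $P'$ has at most two.

Finally, $P(0)=\frac12+\frac\pi4-\frac\pi{4s}<0$ because $s<\frac12$, and $P'(0)=-2\phi(0)<0$. If $P$ had three positive zeros, it would have two critical points between them and an interior minimum before the first. This would give $P'$ three positive zeros, which is impossible.

Thus $Q'''$ has at most two positive zeros, and $Q>0$ on $(0,\infty)$. ∎

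### B.5 Proof of Lemma 5

Take $f_L(\mathbf x)=(L\,\xi\cdot\mathbf x-\sqrt L+Zx_d)_+$, a network with a single random parameter. Its variance is zero if $x_d=0$. Otherwise

$$V_L(\mathbf x)=x_d^2\,\alpha\Big(\frac{L\,\xi\cdot\mathbf x-\sqrt L}{|x_d|}\Big).$$

The argument of $\alpha$ tends to $+\infty$ if $\xi\cdot\mathbf x>0$, and to $-\infty$ otherwise. Lemma 3 completes the proof. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of the Bounds in Theorem 2

Let $G\in\mathcal H$. By Tonelli's theorem and the definition of depth,

$$\begin{aligned}
\int G\,d\nu&=\sum_d\int\Big(\int_{H_\xi}x_d^2\,d\nu\Big)m_d(d\xi)\\
&\ge\operatorname{dep}(\mathbf r;\nu)\sum_dr_d^2\int\mathbf 1\{\mathbf r\in H_\xi\}\,m_d(d\xi)=\operatorname{dep}(\mathbf r;\nu)\,G(\mathbf r).
\end{aligned}$$

Hence $G\le V\le CG$ implies

$$\operatorname{dep}(\mathbf r;\nu)\,V(\mathbf r)\le C\int V\,d\nu.\tag{8}$$

The upper bounds follow from Theorem 1(i) and (ii). By Theorem 4, inequality (8) also holds with $C=2$ for every admissible activation.

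For the lower bounds, suppose that $V(\mathbf r)\le K\int V\,d\nu$ throughout $\mathcal Q_{\rm FFG}$, with $K$ finite. Lemma 5 and dominated convergence give $r_d^2\le K\int_{H_\xi}x_d^2\,d\nu$ for every $d$ and every $H_\xi$ containing $\mathbf r$. Thus $K\operatorname{dep}(\mathbf r;\nu)\ge1$. Since $\mathcal Q_{\rm FFG}\subset\mathcal Q_{\rm MF}$, both lower bounds follow. ∎

### C.2 Optimality of the Constants

The lower bounds in Theorem 2 are attained by $\nu=\delta_{\mathbf r}$.

For the upper bounds we work in $\mathbb R^2$, appending zero coordinates if $D>2$. For $t\ge1$, let

$$\mathbf r=(1,t),\qquad\nu=\delta_{(0,2t)}+\delta_{(4,-2t)}+t^{-4}\big(\delta_{(t^2,t)}+\delta_{(-t^2,t)}\big).$$

Since $\mathbf r=\frac34(0,2t)+\frac14(4,-2t)$, every half-space containing $\mathbf r$ contains one of the first two atoms. So the terms $d=0$ and $d=2$ in the depth are at least $1$. Such a half-space also contains one of $(\pm t^2,t)$, so the term $d=1$ is at least $1$. Hence $\operatorname{dep}(\mathbf r;\nu)\ge1$.

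Let $X$ be either a standard Gaussian or a uniform sign, and put $\alpha_X(a)=\operatorname{Var}[(a+X)_+]$. This function is continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The network $f(\mathbf x)=(x_2+Xx_1)_+$ has variance $x_1^2\alpha_X(x_2/|x_1|)$ for $x_1\ne0$, and zero for $x_1=0$. Therefore

$$\frac{V(\mathbf r)}{\int V\,d\nu}=\frac{\alpha_X(t)}{16\,\alpha_X(-t/2)+2\,\alpha_X(1/t)}\longrightarrow\frac1{2\alpha_X(0)}\qquad(t\to\infty).$$

For the Gaussian, $\alpha_X(0)=\frac12-\frac1{2\pi}$ and the limit is $\pi/(\pi-1)$. For the sign, $\alpha_X(0)=\frac14$ and the limit is $2$.

This completes the proof of Theorem 2. By (8), a smaller constant in Theorem 1(i) or (ii) would contradict these limits, which proves Theorem 1(iv). ∎

### C.3 Proof of Theorem 3

Write $\mathbf r=\sum_j\lambda_j\mathbf p_j$ as a convex combination.

**Sufficiency.** The hypothesis gives $\beta_j\ge1$ and $r_d^2\le\beta_jp_{j,d}^2$ for all $j,d$. The first two terms of (3) are convex and non-negative, so they satisfy (4).

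It remains to treat $v(\mathbf x)=\operatorname{Var}[(\theta\cdot\mathbf x)_+]$. We use the notation $\mu$ and $\sigma(\mathbf x)$ of Appendix A.3, and find an index $j$ with $v(\mathbf r)\le\beta_jv(\mathbf p_j)$.

We may assume $\sigma(\mathbf r)>0$, since otherwise $v(\mathbf r)=0$. As $\sigma(\mathbf r)^2\le\beta_j\sigma(\mathbf p_j)^2$, the ratio $t(\mathbf x)=\mu\cdot\mathbf x/\sigma(\mathbf x)$ is defined at $\mathbf r$ and at every $\mathbf p_j$. Because $\alpha$ is increasing,

$$t(\mathbf p_j)\ge t(\mathbf r)\quad\Longrightarrow\quad v(\mathbf r)\le\beta_jv(\mathbf p_j).\tag{9}$$

Suppose first that $t(\mathbf r)\le0$. The function $\sigma$ is convex, so $\mathbf x\mapsto\mu\cdot\mathbf x-t(\mathbf r)\sigma(\mathbf x)$ is convex. It vanishes at $\mathbf r$, and is therefore non-negative at some $\mathbf p_j$. Then (9) applies.

Now suppose that $t(\mathbf r)>0$. Choose $j$ with $\mu\cdot\mathbf p_j\ge\mu\cdot\mathbf r>0$. If $\sigma(\mathbf p_j)\le\sigma(\mathbf r)$, then (9) applies again. Otherwise both the mean and the standard deviation of the pre-activation are at least as large at $\mathbf p_j$ as at $\mathbf r$. Lemma 3 then gives $v(\mathbf r)\le v(\mathbf p_j)\le\beta_jv(\mathbf p_j)$.

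Summing over neurons in (3) proves (4).

**Necessity.** Here every $\lambda_j$ is positive. Fix $j$. By affine independence, there is an affine function $\ell$ with $\ell(\mathbf p_k)=\mathbf 1\{k=j\}$. The half-space $\{\ell>\lambda_j/2\}$ contains $\mathbf r$ and $\mathbf p_j$, and no other vertex. Applying (4) to the networks of Lemma 5 and taking the limit gives $r_d^2\le\beta_jp_{j,d}^2$ for $0\le d\le D$. Hence $\beta_j\ge\kappa(\mathbf r,\mathbf p_j)$. ∎

## D Proof of Corollary 1

Let $H$ be a half-space containing $\mathbf r$. It contains some centre $\mathbf p_j$, and hence at least one of $\mathbf p_j\pm\tau\mathbf z$ for every $\mathbf z\in\mathbb R^D$. By symmetry of the Gaussian, $\nu(H)\ge1/(2n)$. For $1\le d\le D$, the same pairing gives

$$\int_Hx_d^2\,d\nu\ge\frac1{2n}\,\mathbb E\big(|p_{j,d}|-\tau|Z|\big)^2=\frac1{2n}\Big(p_{j,d}^2-2\sqrt{2/\pi}\,|p_{j,d}|\,\tau+\tau^2\Big).$$

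Completing the square in either variable shows that the last bracket is at least $(1-2/\pi)\max(p_{j,d}^2,\tau^2)$. Since $1-2/\pi>1/3$,

$$\operatorname{dep}(\mathbf r;\nu)\ge\frac1{2n\max(1,3\Lambda)}.$$

The result follows from Theorem 2. ∎
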